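# Structured Prediction with High-Order Factors: Margin Bounds Based on Frequent Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the order of a factor graph costs in structured prediction, for the usual features that indicate a label pattern and share their weights across factors. With $r$ labels and order $p$, existing margin bounds need a sample size proportional to $p\log r$, and a gradient step of the Voted Conditional Random Field (VCRF) algorithm takes time proportional to $r^p$. We show that both costs largely disappear when the factors overlap.

On chains and grids, our margin bounds for the $L_1$ ball over all patterns of order at most $p$ replace $p\log r$ by $\log r+\log\log p$. They hold for every bounded definite loss, and both terms are necessary on chains. For an arbitrary factor graph on $l$ variables, the order is replaced by a quantity we call the *stride*, up to logarithms in $l$ and $p$. For $L_2$ regularization on chains, the order disappears entirely. Finally, we reduce VCRF of unbounded order exactly to a convex program of polynomial size.

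## 1 Introduction

In tagging, handwriting recognition and image labeling, useful information is often carried by long configurations of labels. The standard way to capture it is to assign a weight to each label pattern and to add that weight to the score wherever the pattern occurs. With $r$ labels, there are $r^p$ patterns of order $p$.

Several algorithms cope with this number by keeping only some of the patterns. Inference on a chain is efficient for any explicit list of patterns (Ye et al., 2009; Takhanov and Kolmogorov, 2013), and such a list can be grown during training (Vieira et al., 2016; Lavergne and Yvon, 2017). Cortes, Kuznetsov, Mohri and Yang (2016) keep every pattern and penalize the families of higher order more heavily. Their algorithm, VCRF, derives its penalties from margin bounds based on factor graph complexity.

In those bounds, indicator features of order $p$ have a complexity term proportional to $\sqrt{p\log r/m}$ for a sample of size $m$. Mustafa et al. (2021) and Li and Liu (2021) later obtained, for general features, a logarithmic dependency on the number $r^p$ of labelings of a factor. Their bounds therefore also grow at least like $\sqrt{p\log r}$. To our knowledge, it has not been asked whether this charge is justified for the very features that motivated it. Does the order of a pattern make it harder to learn?

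We show that it hardly does. A pattern has a substantial effect on the score only if it can occur at many factors simultaneously. When the factors overlap, very few patterns can do so. The table gives the quantity $\Gamma$ in the resulting complexity term $\widetilde O(\sqrt{\Gamma/m})$.

| Setting | Earlier bounds | This paper | Necessary in the worst case |
|---|---|---|---|
| Chains and grids, $L_1$ | $p\log r$ | $\log r+\log\log p$ | $\log r+\log\log p$ |
| Any graph of stride $\beta$, $L_1$ | $p\log r$ | $\beta(\log r+\log l\,\log p)$ | $\beta\log r$; also $\log l$ for $\beta=1$ |
| Chains, $L_2$, single order | $p\log r$ | $\log r$ | $\log r$ |

The shape of the factors matters. For suitably dilated windows, a sample size linear in $p$ is necessary even under the Hamming loss.

Section 2 gives the definitions. Section 3 presents the margin bounds, and Section 4 the lower bounds. Section 5 removes the exponential running time of VCRF. All proofs are in Appendix A.

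## 2 Preliminaries

Let $\mathcal X$ be the input space, $V$ a set of $l\ge2$ variables, and $\Delta$ an alphabet of $r\ge2$ labels. The output space is any set $\mathcal Y\subseteq\Delta^V$. The letter $C$ denotes a constant that may change between occurrences, and $C_D$ a constant depending only on $D$.

**Loss functions.** The loss $\mathsf L\colon\mathcal Y\times\mathcal Y\to[0,M]$ has maximum $M$. It is *definite*, meaning that it vanishes exactly on the diagonal, and is otherwise arbitrary.

**Factor graphs and stride.** Each factor $f$ in a finite set $F$ has an ordered scope $\pi_1(f),\dots,\pi_p(f)\in V$. We call $j\in[p]$ a *slot*, and write $y[f]=(y_{\pi_1(f)},\dots,y_{\pi_p(f)})$. The *stride* of the graph is

$$
\beta=\frac{l}{|F|}\max_{j\in[p],\,s\in V}|\pi_j^{-1}(s)|\ \ge1 .
$$

It equals $1$ when each slot visits all variables equally often. This holds when a fixed set of offsets slides over a finite group, and when the factors are all the ordered $p$-tuples of variables. Windows placed at every $\beta$-th position of a cycle have stride $\beta$. Scopes that partition $V$ have stride $p$.

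**Pattern features.** Fix a set of orders $Q\subseteq[p]$, by default $Q=[p]$. A *pattern* is a word $u$ over $\Delta$ with length $|u|\in Q$. It *occurs* at $f$ in $y$ if it is a prefix of $y[f]$, which we write $u\preceq y[f]$.

Let $\mathcal G$ be a family of input features $g\colon\mathcal X\times F\to[0,1]$ with pseudo-dimension at most $v$, where $v\ge1$. Define

$$
\Psi_{g,u}(x,y)=\sum_{f\in F}g(x,f)\,1_{u\preceq y[f]},\qquad
\mathcal H_1=\Big\{h_w=\sum_{g,u}w_{g,u}\Psi_{g,u}\ :\ \|w\|_1\le\Lambda\Big\},
$$

with $w$ finitely supported. We write $\Psi_u$ when $g\equiv1$.

**Windows.** Let $K_k=\{0,\dots,k-1\}^D$. The *window graph* in dimension $D$ has $V=F=\mathbb Z_n^D$ and scopes $f+K_{k_{\max}}$, where $k_{\max}\le n$ and $p=k_{\max}^D$. The slots are ordered so that $K_1,K_2,\dots$ are initial segments, and $Q=\{k^D:k\le k_{\max}\}$. Thus a pattern of *side* $k$ is a map $u\colon K_k\to\Delta$.

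For $D=1$, this covers the padded chains of Cortes et al. (2016). To see this, reverse the chain, place it in a cycle of twice its length filled with a padding letter, and set $g=0$ at the added positions.

**Learning scenario.** A sample $S=((x_i,y_i))_{i\le m}$ is drawn i.i.d. A scoring function $h$ predicts a maximizer of $h(x,\cdot)$ over $\mathcal Y$, and $R(h)$ is the expected loss of that prediction. With $\Phi^*(a)=\min(M,\max(0,a))$, the margin losses of Cortes et al. (2016) are

$$
\begin{aligned}
\widehat R^{\rm add}_{S,\rho}(h)&=\frac1m\sum_{i=1}^m\Phi^*\Big(\max_{y\ne y_i}\Big\{\mathsf L(y,y_i)-\frac{h(x_i,y_i)-h(x_i,y)}\rho\Big\}\Big),\\
\widehat R^{\rm mult}_{S,\rho}(h)&=\frac1m\sum_{i=1}^m\Phi^*\Big(\max_{y\ne y_i}\mathsf L(y,y_i)\Big(1-\frac{h(x_i,y_i)-h(x_i,y)}\rho\Big)\Big).
\end{aligned}
$$

We say that $\mathcal H$ *admits margin bounds with complexity term $E$* if the following is true for every distribution, every loss, and all $\rho,\delta>0$. Each inequality below holds for all $h\in\mathcal H$ with probability at least $1-\delta$:

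$$
R(h)\le\widehat R^{\rm add}_{S,\rho}(h)+\frac E\rho+M\sqrt{\frac{\log\frac1\delta}{2m}},\qquad
R(h)\le\widehat R^{\rm mult}_{S,\rho}(h)+\frac{ME}\rho+M\sqrt{\frac{\log\frac1\delta}{2m}}.
$$

## 3 Learning bounds for high-order factor graphs

### 3.1 Complexity measure

For an integer $t\ge2$, call a pattern *$t$-frequent* if it occurs at more than $|F|/t$ factors in some labeling $y\in\Delta^V$. Let $\mathcal U_t$ be the set of these patterns. This set does not depend on the data.

We measure distances between scoring functions with the seminorm

$$
\|h\|_S=\Big(\frac1m\sum_{i=1}^m\max_{y\in\Delta^V}h(x_i,y)^2\Big)^{1/2}.
$$

Our first lemma shows that only frequent patterns need to be counted.

**Lemma 1.** *For every $S$ and $t\ge2$, the set $\mathcal H_1$ has a cover of radius $11\Lambda|F|/t$ in $\|\cdot\|_S$ whose log-cardinality is at most*

$$
t\log(1+|\mathcal U_t|)+Ct^2\big(\log|Q|+v\log t\big).
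$$

The second shows that frequent patterns are scarce, whatever the scopes are.

**Lemma 2.** *In a factor graph of stride $\beta$, for every $q\in Q$ and $t\ge2$,*

$$
\log|\mathcal U_t\cap\Delta^q|\le\beta t\big(\log r+12\log(4l)\log q\big).
$$

The proof of Lemma 1 prunes the prefix tree of patterns and then applies Maurey's sampling argument (Pisier, 1981), in a form that avoids a union bound over labelings. The proof of Lemma 2 observes that a frequent pattern forces a signed sum of the slots' incidence matrices to have a large operator norm. Matrix concentration shows that few sign vectors can do this. A similar mechanism underlies lower bounds for two-query locally decodable codes (Kerenidis and de Wolf, 2004).

### 3.2 Generalization bounds

Define

$$
\mathcal E_m(\Gamma,v)=\inf_{0<\epsilon\le1/2}\Bigg\{\epsilon+\log\frac1\epsilon\,\sqrt{\frac{\Gamma+v\log^2(1/\epsilon)}m}\Bigg\}.
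$$

The choice $\epsilon=1/(2\sqrt m)$ gives $\mathcal E_m=\widetilde O(\sqrt{(\Gamma+v)/m})$, where only powers of $\log m$ are hidden. A constant $\epsilon$ shows that $m=O(\Gamma+v)$ suffices to bring $\mathcal E_m$ below any fixed level.

**Theorem 3.** *On any factor graph of stride $\beta$, the set $\mathcal H_1$ admits margin bounds with complexity term*

$$
C\Lambda|F|\;\mathcal E_m\big(\beta(\log r+\log l\,\log p),\,v\big).
$$

For windows, frequent patterns are periodic. Moreover, a frequent pattern and a slightly shorter prefix of it define nearly the same feature. This removes $l$ from $\Gamma$ and leaves only an iterated logarithm of the order.

**Theorem 4.** *On the window graph in dimension $D$, the set $\mathcal H_1$ admits margin bounds with complexity term*

$$
C_D\Lambda|F|\;\mathcal E_m\big(\log r+\log\log(3p),\,v\big).
$$

We next consider $L_2$ regularization. Let $\phi\colon\mathcal X\times F\to\mathbb R^N$ satisfy $\|\phi\|_2\le1$, and give each word $u\in\Delta^p$ its own vector $w_u\in\mathbb R^N$:

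$$
\mathcal H_2=\Big\{(x,y)\mapsto\sum_{f\in F}w_{y[f]}\cdot\phi(x,f)\ :\ \sum_{u\in\Delta^p}\|w_u\|_2^2\le\Lambda^2\Big\}.
$$

**Theorem 5.** *On the one-dimensional window graph, for every order $p$, the set $\mathcal H_2$ admits margin bounds with complexity term $C\Lambda|F|\,\mathcal E_m(\log r,0)$.*

The proof bounds the largest score attainable under independent Gaussian weights, treating periodic and non-repeating windows separately. Periodic orbits play a similar role in McGoff's (2012) analysis of random sets of allowed words.

### 3.3 Special cases and comparisons

**Indicator features.** In the favorable case of a single order, the sparsity bound of Cortes et al. (2016, Theorem 2) has complexity term

$$
O\Big(\Lambda|F|\sqrt{(p\log r+\log|\mathcal G|)/m}\Big).
$$

Theorems 3 and 4 have the same prefactor $\Lambda|F|$ and cover all orders together. Up to logarithms in $m$, Theorem 4 improves on this bound for every order, and Theorem 3 does so once $p\log r$ exceeds $\beta(\log r+\log l\log p)$.

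**Part-of-speech features.** In the experiments of Cortes et al. (2016), an input feature tests the beginnings of four strings: the left context, the right context, the current word, and its reversal. Each test defines an interval in lexicographic order. These features are therefore boxes in a product of four linear orders, and $v\le8$.

By Theorem 4, one unweighted $L_1$ ball containing all of their feature families has $\Gamma=\log r+\log\log(3p)$. The vocabulary size and the lengths of contexts and affixes do not appear. Their penalty, by contrast, grows like the square root of each of these lengths and of the tag order.

**Markov networks with $L_2$ regularization.** For $\mathcal H_2$, the bound of Cortes et al. (2016) grows like $r^{p/2}$, and that of Mustafa et al. (2021, Theorem 1) like $\sqrt{p\log r}\,\log m$. Theorem 5 gives $\sqrt{\log r}\,\log m$.

Mustafa et al. also prove stability bounds that are free of the number of labels. These concern the output of $L_2$-regularized risk minimization or of stochastic gradient descent. They are not uniform over a hypothesis set and do not cover the VCRF objective.

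## 4 Lower bounds

We say that *margin bounds fail at sample size $m$* if, for some distribution, every sample of size $m$ admits a hypothesis $h\in\mathcal H_1$ with

$$
R(h)\ge\widehat R^{\rm add}_{S,\rho}(h)+\frac1{72}.
$$

**Theorem 6.** *Let $V=\mathbb Z_l$ and $\mathcal Y=\Delta^V$. In each case below, margin bounds fail at sample size $m$ for a problem with $M=1$, $|\mathcal G|\le3$ and $\Lambda|F|/\rho\le26$.*

*(a) Contiguous windows of length $p\ge\beta$ are placed at every $\beta$-th position, where $\beta$ divides $l$, $l\ge\max(80\beta,2m)$ and $4^m<r^\beta$.*

*(b) Contiguous windows of length $p$ are placed at every position, where $l\ge10p$ and $4^m+3\le\log_{10}p$.*

*(c) The offsets $0,1,4,\dots,4^{q-1}$ are placed at every position, where $l=4^q$, $q\ge\max(4,2m)$ and $r=2$. Here the loss is the normalized Hamming loss.*

Combine Theorem 4 with part (b) and with part (a) for $\beta=1$. On long chains, with the constants above and $v=1$, the sample size needed for a margin bound valid for all losses is then

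$$
\Theta\big(\log r+\log\log(3p)\big).
$$

Part (a) also shows that the linear dependency on the stride in Theorem 3 is necessary. For $p=1$ its hypotheses lie in $\mathcal H_2$, so $\log r$ is needed in Theorem 5.

In part (c), the stride is $1$ and $p=q+1$. Dilated windows thus require $\Omega(p)=\Omega(\log l)$ examples, whereas contiguous windows of the same order require $O(\log\log p)$.

These lower bounds concern guarantees that are uniform over $\mathcal H_1$. They are not minimax lower bounds for all learning algorithms.

## 5 Algorithms

Let $\mathcal G$ be finite and $Q=[p]$. Consider the objective

$$
J(w)=\frac1m\sum_{i=1}^m\ell_i(w)+\sum_{g,u}c_g(|u|)\,|w_{g,u}| .
$$

We assume that each $\ell_i$ is a non-decreasing function of the differences $h_w(x_i,y)-h_w(x_i,y_i)$, and that each penalty $c_g\ge0$ is non-decreasing in the order. VCRF corresponds to

$$
\ell_i(w)=\log\sum_{y\in\mathcal Y}e^{\mathsf L(y,y_i)+h_w(x_i,y)-h_w(x_i,y_i)}.
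$$

VStructBoost and the $L_1$-regularized CRF and structured SVM also have this form.

Call $(g,u)$ *observed* if $\Psi_{g,u}(x_i,y_i)>0$ for some $i$. Let $\mathcal A$ consist of the pairs $(g,u)$ such that either $|u|=1$, or deleting the last letter of $u$ gives an observed pair. Then

$$
|\mathcal A|\le r|\mathcal G|\,(1+m|F|p).
$$

**Theorem 7.** *On any factor graph, for every $w$ there is a $w'$ supported on $\mathcal A$ with $J(w')\le J(w)$ and $\|w'\|_1\le\|w\|_1$. If the penalties are strictly increasing, every minimizer of $J$ is supported on $\mathcal A$.*

*On a padded chain with $p\le l$, let $w$ be supported on $\mathcal A$, and let the loss term in VCRF be the Hamming loss or be omitted. After polynomial-time preprocessing, the value of $\ell_i$, its gradient on $\mathcal A$, and the prediction for any input can each be computed with $O(ml^2pr(r+|\mathcal G|))$ arithmetic operations.*

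The procedure of Cortes et al. (2016) uses an automaton with $\Theta(lr^p)$ transitions. Theorem 7 solves the same problem through a smaller convex program that is known before training starts, and its size is polynomial even for $p=l$.

The unobserved members of $\mathcal A$ are one-sided analogues of minimal forbidden words (Crochemore et al., 1998). Monotonicity of pattern counts has been used to discard features in unstructured prediction (Nakagawa et al., 2016). Once $\mathcal A$ is known, the dynamic program is essentially that of Ye et al. (2009).

## 6 Conclusion

For pattern features with shared weights, generalization is controlled by the number of patterns that can occur frequently, which is far smaller than the number of features. On chains, the statistical cost of order $p$ is $\log\log p$ and its computational cost is polynomial.

Two questions remain open. For general graphs of stride $1$, our upper bound $\log l\log p$ and our lower bound $\log l$ differ by a factor of $\log p$. Also, the losses in Theorem 6(a) and (b) are constructed for the purpose, and we have not determined whether the term $\log\log p$ is needed for the Hamming loss.

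## A Proofs

### A.1 From covers to margin bounds

**Lemma 8.** *Suppose that $|h|\le B$ for all $h\in\mathcal H$. Suppose also that, for every sample and every integer $t\ge2$, $\mathcal H$ has a cover of radius $C_0B/t$ in $\|\cdot\|_S$ with log-cardinality at most $C_0t^2(\Gamma+v\log^2t)$, where $C_0\ge1$. Then $\mathcal H$ admits margin bounds with complexity term $CB\,\mathcal E_m(\Gamma,v)$, where $C$ depends only on $C_0$.*

*Proof.* The additive margin losses of $h$ and $h'$ differ by at most $2\|h-h'\|_S/\rho$ in the empirical $L_2$ norm. In particular, all the losses lie within $2B/\rho$ of the loss of $h=0$.

Let $\mathcal N(\tau)$ be the covering number of the loss class at radius $\tau$. By the truncated Dudley integral (see Srebro et al., 2010), its empirical Rademacher complexity is at most

$$
C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^{2B/\rho}\sqrt{\log\mathcal N(\tau)}\,d\tau\Big)
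\qquad\text{for any }0<\alpha\le 2B/\rho .
$$

Take $\alpha=2B\epsilon/\rho$, and at $\tau=2Bs/\rho$ use the cover with $t=\lceil2C_0/s\rceil$. This gives the bound

$$
\frac{CB}\rho\Bigg(\epsilon+\sqrt{\frac{\Gamma+v\log^2(1/\epsilon)}m}\int_\epsilon^1\frac{ds}s\Bigg).
$$

The margin loss lies in $[0,M]$, and its expectation is at least $R(h)$ (Cortes et al., 2016, Theorem 1). The standard Rademacher generalization bound now gives the additive inequality. The multiplicative one follows in the same way, with $2M/\rho$ in place of $2/\rho$. ∎

### A.2 Proof of Lemma 1

By scaling, assume $\Lambda=1$. We approximate $h_w$ in four steps, none of which increases $\|w\|_1$.

*Step 1: infrequent patterns.* Delete the weights of all patterns outside $\mathcal U_t$. Their features are bounded by $|F|/t$, so every score changes by at most $|F|/t$.

*Step 2: light subtrees.* For the remaining weights, let

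$$
\mu(u)=\sum_g\sum_{u'\succeq u}|w_{g,u'}|.
$$

Call $u$ *light* if $\mu(u)\le1/t$, and *heavy* otherwise. Delete the weights of all light patterns. The light patterns occurring at a given factor all extend the shortest one among them, so their total weight is at most $1/t$. Every score again changes by at most $|F|/t$.

The maximal heavy patterns have disjoint sets of extensions, so there are at most $t$ of them. Each is a prefix of a frequent pattern and is therefore frequent. Hence there are at most $(1+|\mathcal U_t|)^t$ possibilities for the set of heavy patterns, and that set has at most $t|Q|$ elements.

*Step 3: input features.* A $[0,1]$-valued class of pseudo-dimension at most $v$ has $L_1$ covering numbers at most $e(v+1)(2e/\tau)^v$ at radius $\tau$, under any probability measure (Haussler, 1995). Take $\tau=t^{-2}$ and the uniform measure on the pairs $(x_i,f)$. This gives an $L_2$ net $\mathcal G'$ of radius $1/t$ with $\log|\mathcal G'|\le Cv\log t$.

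Replace each $g$ by a nearest $g'\in\mathcal G'$. By the Cauchy–Schwarz inequality, $\|\Psi_{g,u}-\Psi_{g',u}\|_S\le|F|/t$, so this step costs at most $|F|/t$.

*Step 4: sampling.* Let $h=h_w$ be the current hypothesis. Draw $t^2$ independent triples $(s_a,g_a,u_a)$. Each equals $(\operatorname{sign}w_{g,u},g,u)$ with probability $|w_{g,u}|$, and has $s_a=0$ with the remaining probability. Put

$$
\tilde h=\frac1{t^2}\sum_as_a\Psi_{g_a,u_a}.
$$

For fixed $i$ and $f$, define

$$
X_a(z)=s_a\,g_a(x_i,f)\,1_{u_a\preceq z},\qquad
Z_{i,f}=\frac1{t^2}\max_{z\in\Delta^p}\Big|\sum_a\big(X_a(z)-\mathbb EX_a(z)\big)\Big|.
$$

Then $\max_y|\tilde h(x_i,y)-h(x_i,y)|\le\sum_fZ_{i,f}$. Symmetrization with independent uniform signs $\sigma_a$ gives

$$
\|Z_{i,f}\|_{L_2}\le\frac2{t^2}\Big\|\max_z\Big|\sum_a\sigma_aX_a(z)\Big|\Big\|_{L_2}.
$$

The extensions of $u_a$ form a lexicographic interval $[\alpha_a,\alpha'_a]$, so $1_{u_a\preceq z}=1_{z\ge\alpha_a}-1_{z>\alpha_a'}$. Condition on the triples. As $z$ varies, each of the two resulting sums takes its values among the partial sums, in a fixed order, of $t^2$ independent centered terms bounded by $1$. By Doob's inequality, each maximum has $L_2$ norm at most $2t$.

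Thus $\|Z_{i,f}\|_{L_2}\le8/t$, and $\mathbb E\|\tilde h-h\|_S^2\le(8|F|/t)^2$. Some realization of $\tilde h$ is therefore within $8|F|/t$ of $h$.

The total error is at most $11|F|/t$. The number of possible functions $\tilde h$ is at most

$$
(1+|\mathcal U_t|)^t\,\big(1+2t|Q||\mathcal G'|\big)^{t^2},
$$

which gives the stated bound. ∎

### A.3 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $b=\beta|F|/l$, so that every $\pi_j$ is at most $b$-to-one. For each frequent pattern $u\in\Delta^q$, fix a labeling $y^u$ and a set $A_u$ of more than $|F|/t$ factors at which $u$ occurs in $y^u$.

*Few letters.* The labeling $y^u$ equals $u_j$ on $\pi_j(A_u)$, a set of more than $l/(\beta t)$ variables. Hence $u$ uses at most $s=\min(\lfloor\beta t\rfloor,q,r)$ distinct letters.

*Small Natarajan dimension.* Suppose that $J_0\subseteq[q]$ is Natarajan-shattered. This means that each $j\in J_0$ has two distinct designated letters, and that every choice among them is realized by a frequent pattern.

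A random map $\chi\colon\Delta\to\{\pm1\}$ separates each designated pair with probability $1/2$. We can thus fix $\chi$ and a set $J\subseteq J_0$ of size $d\ge|J_0|/2$ such that every $\sigma\in\{\pm1\}^J$ equals $(\chi(u_j))_{j\in J}$ for some frequent $u$.

Let $P_j$ be the $F\times V$ matrix whose row $f$ is the indicator of $\pi_j(f)$. For $\sigma$ and $u$ as above,

$$
1_{A_u}^\top\Big(\sum_{j\in J}\sigma_jP_j\Big)\chi(y^u)=d\,|A_u|.
$$

The two vectors have norms $\sqrt{|A_u|}$ and $\sqrt l$. Consequently, for every $\sigma$,

$$
\Big\|\sum_{j\in J}\sigma_jP_j\Big\|\ge\theta:=d\sqrt{\frac b{\beta t}}. \tag{1}
$$

Now let $\sigma$ be uniformly random, and put

$$
H_j=\begin{pmatrix}0&P_j\\P_j^\top&0\end{pmatrix},\qquad X=\sum_{j\in J}\sigma_jH_j,\qquad W=\sum_{j\in J}H_j^2 .
$$

The matrix $P_j^\top P_j$ is diagonal, with entries at most $b$ and trace $|F|\le bl$. Hence $\|W\|\le bd$ and $\operatorname{tr}W\le2l\,bd$.

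For fixed symmetric matrices $H_j$ and any $\lambda$, we have $\mathbb E\operatorname{tr}e^{\lambda X}\le\operatorname{tr}e^{\lambda^2W/2}$ (Tropp, 2012, Lemmas 3.4 and 4.3). Since $X$ and $-X$ have the same law,

$$
\mathbb E\cosh(\lambda\|X\|)-1
\le\mathbb E\operatorname{tr}\big(\cosh(\lambda X)-I\big)
\le\operatorname{tr}\big(e^{\lambda^2W/2}-I\big)
\le2l\big(e^{\lambda^2bd/2}-1\big).
$$

The last step uses the convexity of $a\mapsto e^{\lambda^2a/2}-1$ on $[0,bd]$.

By (1), $\|X\|\ge\theta$ always, so $e^{\lambda\theta}\le4l\,e^{\lambda^2bd/2}$. Taking $\lambda=\theta/(bd)$ gives $\theta^2\le2bd\log(4l)$, that is, $d\le2\beta t\log(4l)$. The Natarajan dimension is therefore at most $d_0=4\beta t\log(4l)$.

*Counting.* A set of words of length $q$ over $s$ letters with Natarajan dimension at most $d_0$ has at most $(qs^2)^{d_0}$ elements (Natarajan, 1989). There are at most $r^s$ choices for the set of letters, and $s\le q$. Hence $|\mathcal U_t\cap\Delta^q|\le r^{\beta t}q^{3d_0}$. ∎

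*Proof of Theorem 3.* Let $\Gamma=\beta(\log r+\log l\log p)$. Summing Lemma 2 over at most $p$ orders gives $\log(1+|\mathcal U_t|)\le Ct\Gamma$. We also have $\log|Q|\le\log p\le C\Gamma$. Apply Lemma 1, and then Lemma 8 with $B=\Lambda|F|$. ∎

### A.4 Proof of Theorem 4

We identify a labeling of $\mathbb Z_n^D$ with its periodic lift to $\mathbb Z^D$.

**Lemma 9.** *Consider the window graph, and let $t\ge2$ and $\eta=t^{-D-1}$.*

*(i) For each $k$, the number of $t$-frequent patterns of side $k$ is at most $\exp\big(C_Dt(\log r+\log^2t)\big)$.*

*(ii) Let $u$ be $t$-frequent of side $k$, and let $u'$ be its restriction to $K_{k'}$, where $k'\le k\le(1+\eta)k'$. In any labeling, $u'$ occurs without $u$ at no more than $2^D|F|/t$ factors.*

*Proof.* We first show that frequent patterns are periodic. Let $u$ occur on a set $A$ with $|A|>|F|/t$. For each axis $i$, the $t$ translates $A+je_i$ with $0\le j<t$ cannot be pairwise disjoint. So $u$ occurs at two factors differing by $b_ie_i$, for some $1\le b_i<t$.

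It follows that $u(s)=u(s+b_ie_i)$ whenever both points lie in $K_k$. Hence $u(s)=u(s\bmod b)$, where the reduction is coordinatewise. Thus $u$ is the restriction of a map $\omega\colon\mathbb Z^D\to\Delta$ with periods $b_1e_1,\dots,b_De_D$.

(i) The pattern $u$ is determined by $b$ and by its restriction $u_0$ to $K_{k_0}$, where $k_0=\min(k,t)$. There are at most $t^D$ choices of $b$.

By averaging, some translate of $K_{k_0}$ contains more than $k_0^D/t$ points at which $u_0$ occurs. Therefore $u_0$ is $t$-frequent in the factor graph with factors $K_{k_0}$, variables $K_{2k_0}$ and scopes $f+K_{k_0}$. This graph has stride $2^D$, at most $(2t)^D$ variables, and order at most $t^D$. Lemma 2 gives the claim.

(ii) Fix a labeling $y$. For each of the at most $t^D$ residues $\theta$ modulo $b$, let

$$
Z_\theta=\{s\in\mathbb Z^D:y_s\ne\omega(s-\theta)\}.
$$

If $f\equiv\theta\pmod b$, then $u$ fails to occur at $f$ exactly when $f\in Z_\theta-K_k$. The same holds for $u'$ with $K_{k'}$. The factors to be counted therefore lie in

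$$
\bigcup_\theta\ (Z_\theta-K_k)\setminus(Z_\theta-K_{k'}).
$$

All these sets are periodic, so they have densities.

Enlarge the box $K_{k'}$ to $K_k$ one axis at a time. On each line parallel to the axis being enlarged, the current set is a union of maximal intervals of length at least $k'$. Each interval gains at most $k-k'\le\eta k'$ points. Each enlargement thus multiplies the density by at most $1+\eta$.

Each set in the union consequently has density at most $(1+\eta)^D-1\le2^D\eta$. The union has density at most $2^D\eta\,t^D=2^D/t$. ∎

*Proof of Theorem 4.* Fix $t\ge2$. Let $Q'\subseteq Q$ consist of the orders whose side has the form $\lceil(1+\eta)^j\rceil$ for an integer $j\ge0$. Then $|Q'|\le1+2t^{D+1}\log p$. Every side $k$ has a side $k'$ of this form with $k'\le k\le(1+\eta)k'$.

Given $h_w\in\mathcal H_1$, delete its infrequent patterns, and replace each remaining pattern by its restriction to such a side $k'$. By Lemma 9(ii), every score changes by at most $(1+2^D)\Lambda|F|/t$. The result belongs to the class $\mathcal H_1$ defined with $Q'$ in place of $Q$.

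Apply Lemma 1 to that class, and count its frequent patterns with Lemma 9(i). We obtain a cover of the original class with radius $(12+2^D)\Lambda|F|/t$ and log-cardinality at most

$$
C_Dt^2\big(\log r+\log^2t+\log|Q'|+v\log t\big)\le C_Dt^2\big(\log r+\log\log(3p)+v\log^2t\big).
$$

Lemma 8 completes the proof. ∎

### A.5 Proof of Theorem 5

Let $\gamma=(\gamma_u)_{u\in\Delta^p}$ consist of independent standard Gaussian vectors in $\mathbb R^N$. For a fixed input $x$, put $\xi_{f,u}=\gamma_u\cdot\phi(x,f)$. We claim that

$$
\Big\|\max_y\Big|\sum_{f\in F}\xi_{f,y[f]}\Big|\Big\|_{L_2}\le Cl\sqrt{\log r}. \tag{2}
$$

*The claim implies the theorem.* The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, for any seminorm, the Euclidean unit ball has a cover of radius $\tau$ with log-cardinality at most $C(\mathbb E\|\gamma\|/\tau)^2$.

Apply it to the seminorm $w\mapsto\|h_w\|_S$, where $h_w$ is the scoring function with weights $(w_u)_u$. By (2), its Gaussian mean is at most $Cl\sqrt{\log r}$. So $\mathcal H_2$ has a cover of radius $\Lambda l/t$ with log-cardinality at most $Ct^2\log r$. Lemma 8 applies with $B=\Lambda l=\Lambda|F|$.

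*Blocks.* To prove (2), let $b=\lceil p/3\rceil$ and split $F$ into at most $2l/b$ intervals of at most $b$ factors. It suffices to prove the bound $Cb\sqrt{\log r}$ for one interval $I$.

The windows of $I$ read a word $z$ of length at most $4b$. They all contain a common subword, the *core*, of length at least $p-b+1\ge2b-1$.

Suppose that two of these windows read the same word and lie at distance $a<b$. Both then have period $a$, and so does the core. Let $a_0\le a$ be the least period of the core. A word of length at least $a+a_0$ with periods $a$ and $a_0$ has period $\gcd(a,a_0)$ (Fine and Wilf, 1965), so $a_0$ divides $a$.

Let $\omega\colon\mathbb Z\to\Delta$ be the $a_0$-periodic extension of the core. The two windows and $\omega$ all have period $a$ and agree on the core, so both windows agree with $\omega$. This $\omega$ does not depend on the chosen pair.

Let $I(z)$ be the set of factors whose word is not repeated within $I$. We have shown that

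$$
\Big|\sum_{f\in I}\xi_{f,z[f]}\Big|\le\Big|\sum_{f\in I(z)}\xi_{f,z[f]}\Big|+\max_\omega Y_\omega,
\qquad Y_\omega=\sum_{f\in I}|\xi_{f,\omega[f]}|.
$$

Here $\omega$ ranges over the sequences with least period less than $b$, and an empty maximum is $0$.

*Non-repeating windows.* The terms of the first sum are independent, so the sum is a centered Gaussian variable of variance at most $b$. There are at most $r^{4b}$ words $z$. The maximum over $z$ therefore has $L_2$ norm at most $C\sqrt{b\cdot b\log r}$.

*Periodic windows.* Let $\omega$ have least period $a<b$. Two of its windows are equal only if their distance is a multiple of $a$. Each word $u$ therefore appears $n_u\le2b/a$ times among the windows of $I$.

As a function of $\gamma$, the variable $Y_\omega$ has Lipschitz constant at most $(\sum_un_u^2)^{1/2}\le b\sqrt{2/a}$. Its mean is at most $b$. Gaussian concentration and a union bound give

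$$
\Pr\Big[\max_\omega Y_\omega>(1+s)b\Big]\le\sum_{a\ge1}r^ae^{-s^2a/4}\le2re^{-s^2/4}
$$

whenever $s^2\ge4\log(2r)$. Thus $\|\max_\omega Y_\omega\|_{L_2}\le Cb\sqrt{\log r}$, which proves (2). ∎

### A.6 Proof of Theorem 6

As is common in lower bounds for uniform convergence (for example, Feldman, 2016), the bad hypothesis encodes which points were sampled. Parts (a) and (b) use the following lemma.

**Lemma 10.** *Consider $4^m$ scoring functions that ignore the input, and distinct outputs $a_1,\dots,a_{2m}$. Suppose that for all $i$, any two distinct functions $h,h'$ in the family, and every maximizer $z$ of $h'$,*

$$
0<\max h-h(a_i)\le\rho/8,\qquad h(z)\le h(a_i)-\rho .
$$

*Then there are a symmetric definite loss with $M=1$ and a distribution such that every sample of size $m$ admits a function $h$ in the family with $\widehat R^{\rm add}_{S,\rho}(h)\le1/4$ and $R(h)\ge1/2$.*

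*Proof.* Index the functions by the subsets $T\subseteq[2m]$, and let $Z_T$ be the set of maximizers of $h_T$. By assumption, these sets are pairwise disjoint and contain no $a_i$.

Set $\mathsf L(z,a_i)=\mathsf L(a_i,z)=1$ when $z\in Z_T$ and $i\notin T$. Give every other pair of distinct outputs the loss $1/8$. Let the true output be uniform on $a_1,\dots,a_{2m}$, and let $T$ be the set of sampled indices. Since $|T|\le m$, we have $R(h_T)\ge1/2$.

Now fix $i\in T$. If $\mathsf L(y,a_i)=1$, then $y\in Z_{T'}$ for some $T'\ne T$, so the term of $y$ in the margin loss is at most $1-1=0$. Every other term is at most $1/8+1/8$. ∎

In parts (a) and (b), we take $\mathcal G=\{1\}$. The output $a_i$ has the letter $0$ at position $i$ and the letter $1$ elsewhere.

*Proof of (a).* Let $n=|F|=l/\beta\ge80$, $\rho=n/2$ and $\Lambda=2$. For each of the $r^\beta-1\ge4^m$ words $u\in\Delta^\beta\setminus\{1^\beta\}$, put

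$$
h_u=\Psi_u+\tfrac{19}{20}\Psi_{1^\beta}.
$$

The first $\beta$ slots of the factors partition $V$. So $\max h_u=n$, attained only by repeating $u$, and every other $h_{u'}$ vanishes at that output.

The value $h_u(a_i)$ is either $\frac{19}{20}(n-1)$ or $\frac{19}{20}(n-1)+1$. In both cases, $0<n-h_u(a_i)\le n/16$ and $h_u(a_i)\ge\rho$. Lemma 10 applies. ∎

*Proof of (b).* Let $\rho=l/4$ and $\Lambda=5/2$. For $k=10^j$ with $3\le j\le4^m+2$, we have $2k\le p$. Put

$$
h_k=\Psi_{0^k}-\Psi_{0^{2k}}-0.49\,\Psi_0 .
$$

The all-zero output has score $-0.49\,l$. For any other output, the score is a sum over its maximal runs of zeros. A run of length $a$ contributes

$$
\min\{(a-k+1)_+,\,k\}-0.49\,a\ \le\ \Big(\frac k{2k-1}-0.49\Big)a\ \le\ 0.011\,a .
$$

On the other hand, $\lfloor l/(2k)\rfloor$ copies of $0^{2k-1}1$, followed by ones, score at least $0.01(l-2k)\ge0.009\,l$. Thus

$$
0.009\,l\le\max h_k\le0.011\,l,
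$$

and every maximizer $z$ of $h_k$ has at least $9l/11$ zeros.

No run of $z$ has a negative contribution, since such a run could be replaced by ones. All its runs therefore satisfy $k\le a<3k$.

Let $k'\ne k$ be another member of the family. If $k'\ge10k$, then $(a-k'+1)_+=0$. If $k'\le k/10$, then $k'\le a/10$. In both cases, each run contributes at most $-0.39\,a$ to $h_{k'}(z)$, and so $h_{k'}(z)\le-0.3\,l$.

Finally, every function in the family equals $-0.49$ at each $a_i$. Since $l\ge10^8$, both conditions of Lemma 10 hold. ∎

*Proof of (c).* Index the words $u\in\{0,1\}^q$ by $j=0,\dots,q-1$. The pattern $0u$ occurs at $f$ in $z$ when $z_f=0$ and $z_{f+4^j}=u_j$ for all $j$.

*All these patterns are frequent.* We claim that, for any $u$ and any $A\subseteq F$, some labeling has $0u$ occurring on at least a third of $A$. This is the classical interpolation property of lacunary sequences (see Katznelson, 2001).

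Let $\xi=\frac12\sum_ju_j4^{-j}$. Then $\xi l$ is an integer, and $\xi4^j\in u_j/2+[0,1/6)$ modulo $1$. For $\theta$ uniform on $[0,1)$, set $z_s=1$ when the fractional part $\{\xi s+\theta\}$ is at least $1/2$, and $z_s=0$ otherwise. The pattern $0u$ occurs at $f$ whenever $\{\xi f+\theta\}<1/3$. This event has probability $1/3$, and averaging proves the claim.

*The distribution.* Apply the claim to $A=F$ and the unit vector $u=e_j$. We obtain a set $A_j$ of at least $l/3$ factors such that $A_j+4^j$ is disjoint from $A_j$ and from every $A_j+4^i$ with $i\ne j$.

Let $y^j$ be the indicator of $A_j+4^j$. The pattern $0e_j$ occurs in $y^j$ at every factor of $A_j$. Take the uniform distribution on $q$ examples $(x^j,y^j)$ with distinct inputs, and define

$$
g_1(x^j,f)=1_{f\in A_j},\qquad g_2(x^j,f)=y^j_f,\qquad g_3=1-g_2 .
$$

*The hypothesis.* Given a sample, let $u_j=0$ if example $j$ was drawn and $u_j=1$ otherwise. Then $u$ has at least $q/2\ge2$ ones. Put

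$$
h=12\,\Psi_{g_1,0u}+13\,\Psi_{g_2,1}+\Psi_{g_3,0},\qquad\Lambda=26,\qquad\rho=l .
$$

Fix $j$ and an output $y$. Let $n_0$ and $n_1$ be the numbers of zeros and of ones of $y^j$ that are flipped in $y$. Let $\nu$ be the number of factors in $A_j$ at which $0u$ occurs in $y$. Since $u\ne e_j$,

$$
h(x^j,y)-h(x^j,y^j)=12\nu-13n_1-n_0. \tag{3}
$$

*Sampled examples.* If $u_j=0$, an occurrence at $f\in A_j$ flips the one at $f+4^j$, so $\nu\le n_1$. Then (3) is at most $-(n_0+n_1)=-\rho\,\mathsf L(y,y^j)$. Hence $\widehat R^{\rm add}_{S,\rho}(h)=0$.

*Other examples.* If $u_j=1$, the claim gives a labeling $z$ in which $0u$ occurs at $l/9$ or more factors of $A_j$. Let $y$ be the pointwise maximum of $z$ and $y^j$. By the disjointness above, $y$ keeps these occurrences, and it has $n_1=0$. For this output, (3) is at least $12l/9-l=l/3$.

Every maximizer of $h(x^j,\cdot)$ therefore has $\nu\ge l/36$. Choose $i\ne j$ with $u_i=1$. An occurrence at $f\in A_j$ flips the zero at $f+4^i$, so $n_0\ge\nu\ge l/36$.

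The Hamming loss is thus at least $1/36$ on at least half of the distribution, and $R(h)\ge1/72$. ∎

### A.7 Proof of Theorem 7

*Support.* Let $(g,u)\notin\mathcal A$ have nonzero weight. Let $u'$ be the shortest nonempty prefix of $u$ such that $(g,u')$ is unobserved. Then $|u'|<|u|$ and $(g,u')\in\mathcal A$. Moreover, $0\le\Psi_{g,u}\le\Psi_{g,u'}$, and both features vanish on all training pairs.

If $w_{g,u}>0$, set this weight to zero. If $w_{g,u}<0$, add it to $w_{g,u'}$ and then set it to zero. In either case no score increases, and the scores of the training pairs are unchanged. Hence no $\ell_i$ increases.

By the triangle inequality, neither $\|w\|_1$ nor the penalty increases. The penalty strictly decreases if $c_g$ is strictly increasing. Repeating this operation for each pair outside $\mathcal A$ proves the first statement.

*Computation.* On a padded chain, $y[f]=(y_f,y_{f-1},\dots,y_{f-p+1})$. Let $\mathcal W$ consist of the empty word and of all words of length at most $p$ formed by appending one letter to a possibly empty substring of a reversed, padded training output.

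Then $|\mathcal W|=O(mlpr)$, and $\mathcal W$ contains every pattern used in $\mathcal A$. It is also closed under deletion of the first or the last letter.

Define the state at $f$ to be the longest prefix of $y[f]$ in $\mathcal W$. The patterns of $\mathcal A$ occurring at $f$ are prefixes of this state, so the state determines the score of factor $f$.

Deleting the first letter of the state at $f+1$ leaves a word of $\mathcal W$ that is a prefix of $y[f]$, and hence a prefix of the state at $f$. The next state is therefore determined by the current state and the label $y_{f+1}$. The transition table has $O(r|\mathcal W|)$ entries and can be built once in polynomial time.

At each position, the scores of all states are obtained by summing down the prefix tree of $\mathcal W$, in $O(|\mathcal G||\mathcal W|)$ operations. The Hamming loss adds a term that depends only on the position and the label.

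The forward–backward algorithm then gives $\ell_i$ and the marginal probabilities of the states, and the Viterbi algorithm gives the prediction. Summing the marginals up the prefix tree gives the expected feature values, and thus the gradient on $\mathcal A$. The total cost is

$$
O\big(l\,|\mathcal W|\,(r+|\mathcal G|)\big)=O\big(ml^2pr(r+|\mathcal G|)\big).\qquad∎
$$
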